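# Message Passing Graph Neural Networks with Generic Aggregation on Sparse Random Graphs: Degree-Dependent Rates under Bounded Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cordonnier, Keriven, Tremblay and Vaiter bounded the distance between a message passing network with generic aggregation and its continuous limit on complete weighted random graphs. We prove such a bound on latent position graphs with independent random edges, for aggregations with bounded differences $D_m$ in their $m$ messages. Lipschitz continuity is needed only on average at the limit signal, which allows discontinuous messages. When expected degrees are comparable to $n$ times the largest edge probability, the degree $k$ replaces the number of nodes $n$, even inside the logarithm, outside $O(n/k)$ exceptional nodes. The condition $D_m=o(1/\sqrt{m\ln m})$ then gives convergence on all but $o(n)$ nodes however slowly $k$ diverges, and $o$ cannot be replaced by $O$. The failure probability is small enough to treat at once a Lipschitz family of networks with $o(n/\ln k)$ parameters, when $D_m=O(1/m)$ and the bias vanishes uniformly. For polynomially decaying $D_m$, edge probability at most $1/2$, fixed confidence and moderate depth, we give a matching lower bound.

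## 1. MOTIVATIONS

The limit of a message passing graph neural network (MPGNN) on large random graphs describes what the network computes independently of the size of its input. For a generic aggregation, the reference result is due to Cordonnier, Keriven, Tremblay and Vaiter [1, Theorem 4.1], with full proofs in [2]. Under regularity assumptions, with probability $1-\rho$, the maximal error over the $n$ nodes satisfies

$$
\mathrm{MAE}\lesssim L D_n\sqrt{n\ln(n2^Ld_{\max}/\rho)}+a_n. \tag{1}
$$

Here $L$ is the depth, $d_{\max}$ the width, $D_n$ the bounded differences of the aggregations and $a_n$ their bias. The graph in (1) is complete, and Bernoulli edges are explicitly left aside in [2]. When degrees are much smaller than $\ln n$, some nodes have very atypical neighborhoods, and their errors can spread from layer to layer.

We consider the following model. Let $P$ be a probability measure on a Borel subset $\mathcal X$ of a Euclidean space. Let $W:\mathcal X^2\to[0,1]$ and $p:\mathcal X^2\to[0,\alpha]$ be symmetric Borel kernels, with $0<\alpha\le1$. Draw $X_1,\dots,X_n$ i.i.d. from $P$. Given these, join $i$ and $j$ independently with probability $p(X_i,X_j)$, and give the edge the weight $w_{ij}=W(X_i,X_j)$. Put

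$$
k(x)=(n-1)\int p(x,y)\,dP(y),\qquad k=\inf_x k(x),\qquad N=n\alpha .
$$

We assume $k\ge1$. The model of [1] is $p\equiv1$, and unweighted graphs correspond to $W\equiv1$. We call the model *balanced* if $p=\alpha p_0$, where the kernel $p_0\le1$ is fixed and $\inf_x\int p_0(x,y)\,dP(y)>0$. In that case $N\asymp k$.

**Contributions.** Theorem 4.1 holds for every kernel $p$ whose minimal degree $k$ exceeds an explicit logarithmic term. Take a balanced model and a fixed network that has bounded differences and is Lipschitz in mean (Section 4). Let $k$ be large and $\ln(1/\rho)\le cn$. The theorem then gives, with probability $1-\rho$ and outside $2n/N$ nodes,

$$
\text{error}\ \lesssim\ \max_{m\ge k/2}\big(D_m\sqrt m\big)\,\sqrt{\ln k+\frac kn\ln\frac1\rho}\ +\ \max_{m\ge k/2}a_m. \tag{2}
$$

This goes beyond (1) in four ways.

1. The degree may diverge arbitrarily slowly.
2. Confidence costs only $(k/n)\ln(1/\rho)$. This lets us cover parametric networks trained on the graph itself (Corollary 4.1.3).
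3. Aggregations need not be continuous. This is new even for complete graphs.
4. When $k\gtrsim\ln n$ we also bound the maximal error. Propagation between neighbors then amplifies only $\sqrt{\ln k}$, and not $\sqrt{\ln n}$.

Theorem 4.2 shows that the bound is sharp in a range of parameters specified there. Max aggregation, whose bounded differences do not decay, is outside the scope of this paper.

**Related work.** Rates on sparse graphs are known for particular aggregations. They cover spectral convolutions at degree $\gtrsim\ln n$ [3], mean and normalized sum aggregation [4, 5], and graph neural differential equations [6]. The bounds of [4, 5] are uniform over Lipschitz networks and depend on the latent dimension. For linear aggregations the mean square error can be of order $k^{-1/2}$ without a logarithm [3]; our lower bound shows that this fails for generic ones. Adam-Day et al. [7] prove convergence without rates for weighted means on several Erdős–Rényi and block models. In the recent synthesis of Keriven and Viegas [8], the rates for attention and generalized means still concern complete weighted graphs. Mean-field limits at any diverging degree are known for diffusions with additive interactions [9].

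As in [1], our starting point is McDiarmid's inequality [10]. We also borrow bracketing from empirical process theory, and the construction of a core by repeatedly absorbing vertices with many bad neighbors from Łuczak [11] and Alon and Kahale [12]. The main technical steps are a joint deviation bound for up to $\lceil1/\alpha\rceil$ overlapping neighborhoods, and a core that is nearly independent of any prescribed small set of nodes.

## 2. MPGNN

Features at layer $l$ lie in a closed convex set $E_l\subset\mathbb R^{d_l}$, with $d_l\le d_{\max}$. All norms are supremum norms. Given a Borel input $f^{(0)}:\mathcal X\to E_0$, the network starts from $z_i^{(0)}=f^{(0)}(X_i)$ and computes

$$
z_i^{(l)}=F^{(l)}\Big(z_i^{(l-1)},\{\!\{(z_j^{(l-1)},w_{ij})\}\!\}_{j\sim i}\Big)\in E_l,\qquad 1\le l\le L .
$$

The aggregations $F^{(l)}$ are Borel and are defined on multisets of every size.

The network has **bounded differences** $(D_m)$ if, in any layer and for any arguments, replacing one pair in a multiset of size $m$ moves $F^{(l)}$ by at most $D_m$. Nothing is assumed about adding or removing a pair.

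It is **$(\mu,\lambda)$-Lipschitz** if, at fixed weights, moving the first argument by at most $u$ and each $z_j$ by at most $v$ moves $F^{(l)}$ by at most $\mu u+\lambda v$.

**Examples.** Let $\psi$ be a message function with $\|\psi\|\le1$.

1. *Convolution:* $\frac1m\sum_j w_j\psi(z_j)$. Here $D_m=2/m$.
2. *Attention:* $\sum_j c_j\psi(z_j)/\sum_jc_j$, with $c_j=c(z,z_j,w_j)\in[c_0,1]$ and $c_0>0$. Here $D_m=4/(c_0m)$.
3. *Trimmed mean:* in each coordinate, discard the $\lfloor\gamma m\rfloor$ largest and the $\lfloor\gamma m\rfloor$ smallest of the $\psi(z_j)$, where $\gamma<1/2$, and average the rest. Here $D_m=2/((1-2\gamma)m)$.

These networks are Lipschitz when $\psi$ and $c$ are.

## 3. CONTINUOUS MPGNN

The neighbors of a node located at $x$ have latent law $P_x(dy)\propto p(x,y)P(dy)$. In a balanced model this law does not depend on $\alpha$. Write $Y^m=\{\!\{Y_1,\dots,Y_m\}\!\}$ for an i.i.d. sample from $P_x$. For a multiset $\nu=\{\!\{y_1,\dots,y_m\}\!\}$, put

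$$
\Phi_l(x,\nu)=F^{(l)}\Big(f^{(l-1)}(x),\{\!\{(f^{(l-1)}(y_j),W(x,y_j))\}\!\}_{j\le m}\Big).
$$

We follow [1, Definition 4.1], with $P_x$ in place of $P$. The continuous network is defined recursively by the following limits, which we assume to exist uniformly in $x$:

$$
f^{(l)}(x)=\lim_{m\to\infty}\mathbb E\,\Phi_l(x,Y^m),\qquad a_m=\max_l\sup_x\big\|\mathbb E\,\Phi_l(x,Y^m)-f^{(l)}(x)\big\| .
$$

**Examples (limits of 1, 2 and 3).** Write $\psi_Y=\psi(f^{(l-1)}(Y))$ with $Y\sim P_x$.

a. The limit is $\mathbb E[W(x,Y)\psi_Y]$, and $a_m=0$.

b. The limit is $\mathbb E[c_Y\psi_Y]/\mathbb E[c_Y]$, where $c_Y$ is the score of $Y$. A variance bound gives $a_m\le2/(c_0\sqrt m)$.

c. The limit is the average of the quantiles of $\psi_Y$ over $[\gamma,1-\gamma]$, coordinate by coordinate. Here $a_m=O(m^{-1/2})$, because the expected $L^1$ distance between empirical and true distribution functions on $[-1,1]$ is at most $m^{-1/2}$.

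## 4. CONVERGENCE ON SPARSE RANDOM GRAPHS

Let $M$ be the set of integers $m\ge k/2$ that occur as a degree with positive probability. Put

$$
\sigma=\max_{m\in M}D_m\sqrt m,\qquad a=\max_{m\in M}a_m,\qquad \mathrm{err}_i^{(l)}=\|z_i^{(l)}-f^{(l)}(X_i)\| .
$$

**Definition 4.1.** For $u,v\ge0$, let

$$
R_l(x,\nu;u,v)=\sup\Big\|F^{(l)}\big(z,\{\!\{(z_j,W(x,y_j))\}\!\}_j\big)-f^{(l)}(x)\Big\|,
$$

where $z,z_j\in E_{l-1}$ satisfy $\|z-f^{(l-1)}(x)\|\le u$ and $\|z_j-f^{(l-1)}(y_j)\|\le v$. The *mean modulus* of layer $l$, which we assume finite, is

$$
\omega_l(u,v)=\sup_{x\in\mathcal X,\ m\in M}\mathbb E\,R_l(x,Y^m;u,v).
$$

The network is *$(\mu,\lambda)$-Lipschitz in mean* if the same quantity, with $f^{(l)}(x)$ replaced by $\Phi_l(x,\nu)$ in the definition of $R_l$, is always at most $\mu u+\lambda v$.

A Lipschitz network is Lipschitz in mean, but the converse fails. In Example 1, take for $\psi$ the coordinatewise sign. Suppose each coordinate of each $f^{(l-1)}(Y)$ has a density bounded by $b$ under every $P_x$. A perturbation of size $v$ can then change a given message with probability at most $2bd_{\max}v$. This discontinuous network is therefore $(0,4bd_{\max})$-Lipschitz in mean.

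For $\rho\in(0,1)$ and $1\le s\le s_*:=\lceil1/\alpha\rceil$, define

$$
\tau_s=\ln\frac{enL}{s}+\frac1s\ln\frac1\rho,\qquad \tau_*=\tau_{s_*}\le\ln(eNL)+\alpha\ln\frac1\rho .
$$

**Theorem 4.1.** *There is a universal constant $C$ with the following property. Assume bounded differences. Let $s\le s_*$ be a positive integer such that $k\ge C\tau_s$. Set $u_0=v_0=0$ and*

$$
v_l=\omega_l(v_{l-1},v_{l-1})+C\sigma\sqrt{\tau_*},\qquad u_l=\omega_l(u_{l-1},v_{l-1})+C\sigma\sqrt{\tau_s}.
$$

*With probability at least $1-\rho$, all nodes but at most $2(s-1)$ satisfy $\mathrm{err}_i^{(l)}\le u_l$ for every $l\le L$.*

The proof is in Appendix A. The choice $s=1$ bounds the MAE, and the choice $s=s_*$ gives (2). The modulus is arbitrary, so Hölder aggregations are included.

To solve the recursion in the Lipschitz case, put

$$
A_l=\sum_{r=0}^{l-1}(\mu+\lambda)^r,\qquad B_l=\sum_{r=0}^{l-1}\mu^r .
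$$

For instance, $A_L=L$ and $B_L=1$ when $\mu=0$ and $\lambda=1$.

**Corollary 4.1.1.** *Suppose in addition that the network is $(\mu,\lambda)$-Lipschitz in mean. With probability at least $1-\rho$, all nodes but at most $2(s-1)$ satisfy*

$$
\mathrm{err}_i^{(L)}\le A_L\Big(a+\sigma\sqrt{\ln(2d_{\max})}\Big)+C\sigma\Big((A_L-B_L)\sqrt{\tau_*}+B_L\sqrt{\tau_s}\Big). \tag{3}
$$

*Proof.* By McDiarmid's inequality (4) below, each coordinate of $\Phi_l(x,Y^m)$ is sub-Gaussian with variance proxy $\sigma^2/4$. Hence
$$\omega_l(u,v)\le\mu u+\lambda v+a+\sigma\sqrt{\ln(2d_{\max})}.$$
Induct on $l$, using $A_l=(\mu+\lambda)A_{l-1}+1$ and $B_l=\mu B_{l-1}+1$. ∎

For $p\equiv1$ we have $s=s_*=1$ and $M=\{n-1\}$, and (3) gives (1) with $L$ in place of $2^L$. The condition $k\ge C\tau_1$ can be dropped in this case. If it fails, bounded differences give deterministically $R_l\le\omega_l+(n-1)D_{n-1}\le\omega_l+\sigma\sqrt{C\tau_1}$, which yields the same recursion.

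**Corollary 4.1.2.** *Consider a balanced model with $n\alpha_n\to\infty$. Fix a network that is Lipschitz in mean, with constants independent of $n$, and has bounded differences $D_m=o(1/\sqrt{m\ln m})$. Almost surely, the error tends to $0$ uniformly outside a set of at most $2/\alpha_n=o(n)$ nodes.*

*Proof.* Take $s=s_*$ and $\rho=n^{-2}$. For $e\le N\le n$ we have $\alpha\ln n\le\ln N$, so $\tau_*=O(\ln k)$. Moreover $\sigma=o(1/\sqrt{\ln k})$ and $a\to0$. Apply (3) and the Borel–Cantelli lemma. ∎

The sufficient condition of [1, Corollary 4.1.1] therefore works at every diverging degree. The next statement allows the weights of the network to depend on the graph.

**Corollary 4.1.3.** *Consider $(\mu,\lambda)$-Lipschitz networks indexed by $\theta\in[-1,1]^q$, with a common input and common bounds $D_m$ and $a_m$. Assume that $\|F^{(l)}_\theta-F^{(l)}_{\theta'}\|\le\Gamma\|\theta-\theta'\|$ at all arguments. Put*

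$$
T=\ln(eNL)+\alpha\big(q\ln(1+\Gamma k)+\ln(1/\rho)\big),
$$

*and assume $k\ge CT$. With probability at least $1-\rho$, for every $\theta$, all but at most $2n/N$ nodes have error at most*
$$A_L\Big(a+\frac2k+\sigma\sqrt{\ln(2d_{\max})}+C\sigma\sqrt T\Big).$$

*Proof.* Take a net of radius $1/(\Gamma k)$ with at most $(1+\Gamma k)^q$ points. Apply (3) with $s=s_*$ at each point, dividing $\rho$ by the size of the net. By induction on the layers, moving $\theta$ to its nearest net point changes the discrete output by at most $A_L/k$. The same holds for the continuous output, which is a limit of expectations. ∎

For balanced models with $\sigma,a=O(k^{-1/2})$, as in our examples, this bound has order

$$
A_L\sqrt{\frac{\ln(kLd_{\max})}{k}+\frac{q\ln(1+\Gamma k)+\ln(1/\rho)}{n}} .
$$

The number of parameters is thus compared with $n$, although each node sees only about $k$ neighbors.

We next show that both logarithms in (3), and their respective depth factors, are needed.

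**Theorem 4.2.** *For each $\varepsilon\in(0,1/2)$ there are $c,k_0>0$ with the following property. Take $P$ uniform on $\{-1,1\}$, $W(x,y)=(1+xy)/2$ and $p\equiv\alpha\le1/2$. For any $\mu,\lambda\ge0$ and any positive sequence $(D_m)$, there is a scalar $(\mu,\lambda)$-Lipschitz aggregation with bounded differences $(D_m)$ such that the network with zero input has $a_m=0$ and behaves as follows.*

*Suppose that $k\ge k_0$, $A_L\le k^{1/2-\varepsilon}$, $1\le s\le s_*$ and $\ln(n/s)\le k$. Put $D=\min_{k\le m\le2k}D_m$. With probability at least $0.9$:*

*(i) at least $2s$ nodes have error at least $cD\sqrt k\,\big(A_L\sqrt{\ln k}+B_L\sqrt{\ln(n/s)}\big)$;*

*(ii) at least $cn$ nodes have error at least $c\,(A_L-B_L)\,D\sqrt{k\ln k}$.*

The proof is in Appendix B. Let $D_m=m^{-\beta}$ with $\beta\ge1/2$, let $L\le k$, and fix $\rho$. Then (i) matches (3) up to a constant factor wherever both theorems apply. We do not claim that the dependence on $\rho$ is optimal.

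Part (ii), with $L=2$, $\lambda=1$ and $D_m=1/\sqrt{m\ln(m+1)}$, shows that $o$ cannot be replaced by $O$ in Corollary 4.1.2. This holds along every sequence $\alpha_n\le1/2$ with $n\alpha_n\to\infty$.

Finally, the layer-by-layer argument behind (1) uses bounded differences only for the maps $\nu\mapsto\Phi_l(x,\nu)$, whereas Theorem 4.1 uses them for all messages. Under the weaker hypothesis, convergence on most nodes persists for Lipschitz networks, with a poorer bound.

**Proposition 4.3.** *Suppose the network is $(\mu,\lambda)$-Lipschitz, and the maps $\Phi_l(x,\cdot)$ have bounded differences $(D_m)$. For $t>0$, the expected fraction of nodes with error greater than $A_L(a+\sigma\sqrt t)$ is at most*
$$(N+2)^L\big(e^{-k/8}+2Ld_{\max}e^{-2t}\big)^{1/2}.$$

*Proof.* Call node $j$ faulty if its degree is below $k/2$, or if for some $l$ the value of $\Phi_l$ at its neighborhood is farther than $a+\sigma\sqrt t$ from $f^{(l)}(X_j)$. By Chernoff's bound and (4), this has probability at most $\pi=e^{-k/8}+2Ld_{\max}e^{-2t}$.

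By induction on the layers, a node with no faulty node within distance $L-1$ obeys the stated error bound. Let $b_r$ be the size of the ball of radius $r$ around $j$. Breadth-first exploration dominates $b_{r+1}-b_r$ by a $\mathrm{Bin}(nb_r,\alpha)$ variable, so $\mathbb Eb_{r+1}^2\le(N+2)^2\,\mathbb Eb_r^2$. By Cauchy–Schwarz, $\mathbb E[b_{L-1};\,j\text{ faulty}]\le(N+2)^L\sqrt\pi$. Sum over $j$. ∎

For a fixed network on a balanced model, one may take $t=(L+1)\ln(N+2)$. Thus $D_m=o(1/\sqrt{m\ln m})$ still gives convergence in probability on all but $o(n)$ nodes.

## APPENDIX A. PROOF OF THEOREM 4.1

The suprema and distances below are semianalytic, hence universally measurable, and we complete all probability spaces.

We use McDiarmid's inequality [10] in the following form. If a real function $g$ of $m$ independent variables has bounded differences $D$, then

$$
\ln\mathbb Ee^{\theta(g-\mathbb Eg)}\le\theta^2mD^2/8,\qquad \mathbb P\big(g>\mathbb Eg+D\sqrt{mt}\big)\le e^{-2t}. \tag{4}
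$$

Fix $\kappa=2e^6$, $K=2\kappa+19$ and $C=16(K+1)^2$. No constant is optimized.

Realize the graph with independent uniform variables $U_{ij}$, so that $i\sim j$ when $U_{ij}<p(X_i,X_j)$. It is a subgraph of $H=\{ij:U_{ij}<\alpha\}$, an Erdős–Rényi graph independent of the latent variables. Let $e_H(I)$ be the number of edges of $H$ inside a set $I$.

For $s\le s_*$ we have $\alpha s\le2$ and $\tau_s\ge\tau_*\ge\max(1,\ln(NL))$. We repeatedly use

$$
\binom ns e^{-4s\tau_s}\le\rho e^{-3s}\le\frac\rho{20}. \tag{5}
$$

If $|I|=s\le s_*$, then $\mathbb Ee^{e_H(I)}\le e^{(e-1)\alpha s^2/2}\le e^{2s}$. Therefore

$$
\mathbb P\big(e_H(I)\ge6st\big)\le e^{-4st}\qquad(t\ge1). \tag{6}
$$

Let $\nu_i$ be the multiset of latent positions of the neighbors of $i$, and $\nu_i^I$ its restriction to neighbors outside $I$. Let $\delta(\nu,\nu')$ be the least number of insertions and deletions that turn $\nu$ into $\nu'$.

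### A.1. One neighborhood

Fix a level $t$ with $\tau_*\le t\le k/C$ and arbitrary deterministic radii $(u_l,v_l)_{0\le l<L}$. Call a multiset $\nu$ *harmful for $x$* if either $|\nu|<k/2$, or $|\nu|\in M$ and, for some $l$,

$$
R_l(x,\nu;u_{l-1},v_{l-1})>\omega_l(u_{l-1},v_{l-1})+4K\sigma\sqrt t .
$$

The *margin* $h_x(\nu)$ is the $\delta$-distance from $\nu$ to the harmful multisets. It is 1-Lipschitz for $\delta$.

**Lemma A.1.** *Given $X_i=x$, we have $h_x(\nu_i)\ge2K\sqrt{k(x)t}$ with probability at least $1/2$.*

*Proof.* The function $R_l$ has bounded differences $D_m$ in $(y_1,\dots,y_m)$. Indeed, suppose $y_1$ is changed to $y_1'$. Any admissible choice in the supremum remains admissible after $z_1$ is replaced by $f^{(l-1)}(y_1')$, and only one pair has changed.

Represent $\nu_i$ as $Y^Q$, where $Q$ is binomial with mean $k(x)$ and independent of the sequence $(Y_j)$. By Chebyshev's inequality, $|Q-k(x)|\le2\sqrt{k(x)}$ with probability at least $3/4$. By (4),

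$$
R_l(x,Y^m;u_{l-1},v_{l-1})\le\omega_l(u_{l-1},v_{l-1})+\sigma\sqrt t
$$

holds for all $l\le L$ and all $m\in M$ with $m\le2N$, except with probability $2NLe^{-2t}\le2/N\le1/4$.

Suppose both events hold. Let $b=2K\sqrt{k(x)t}$, and let $\nu'$ have size $m$ with $\delta(\nu',Y^Q)\le b$. Since $k\ge Ct$,

$$
|m-k(x)|\le(2K+2)\sqrt{k(x)t}\le k(x)/2 .
$$

Thus $k/2\le k(x)/2\le m\le2N$. Also $\delta(Y^Q,Y^m)=|Q-m|\le b$, so $\delta(\nu',Y^m)\le2b$. These two multisets have equal size, so they differ by at most $b$ replacements. If $m\in M$, the replacements increase $R_l$ by at most $b\sigma/\sqrt m\le2\sqrt2K\sigma\sqrt t$. Since $1+2\sqrt2K\le4K$, the multiset $\nu'$ is not harmful. ∎

### A.2. Many neighborhoods

**Lemma A.2.** *Let $g_x$ be bounded nonnegative functions on multisets, each $k(x)^{-1/2}$-Lipschitz for $\delta$. Suppose that $\mathbb P(g_x(\nu_i)=0\mid X_i=x)\ge1/2$ for all $x$. If $|I|=s\le s_*$ and $1\le t\le k$, then*

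$$
\mathbb P\Big(\sum_{i\in I}g_{X_i}(\nu_i)\ge Ks\sqrt t\Big)\le2e^{-4st}.
$$

*Proof.* Condition on $X_i=x_i$ for $i\in I$. Put $k_i=k(x_i)$ and $Z=\sum_{i\in I}g_{x_i}(\nu_i^I)$. Let $\chi_{ij}$ be the edge indicators. Then $Z$ is a function of the independent columns $(X_j,(\chi_{ij})_{i\in I})$, for $j\notin I$.

Deleting column $j$ gives a variable $Z^j$ that does not depend on this column, and

$$
|Z-Z^j|\le\gamma_j:=\sum_{i\in I}\chi_{ij}/\sqrt{k_i}.
$$

Reveal the columns one at a time, and let $(\mathcal F_j)$ be the resulting filtration. The $j$-th Doob increment of $Z$ is $\phi_j-\mathbb E[\phi_j\mid\mathcal F_{j-1}]$, where $\phi_j=\mathbb E[Z-Z^j\mid\mathcal F_j]$ satisfies $|\phi_j|\le\gamma_j$. For $|\theta|\le\sqrt k$, its conditional log-Laplace transform is at most

$$
\mathbb E\big[e^{\theta\phi_j}-1-\theta\phi_j\mid\mathcal F_{j-1}\big]\le\frac{\theta^2}2\,\mathbb E\Big[\gamma_j^2\,e^{\sum_i\chi_{ij}}\Big].
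$$

Given $X_j$, the $\chi_{ij}$ are independent Bernoulli variables with parameters $p_i=p(x_i,X_j)\le\alpha$. Since $\prod_i(1+(e-1)p_i)\le e^4$, the expectation on the right is at most

$$
e^6\Big(\sum_i\frac{\mathbb Ep_i}{k_i}+\sum_{i\ne i'}\frac{\mathbb E[p_ip_{i'}]}{\sqrt{k_ik_{i'}}}\Big)\le e^6\,\frac{s+\alpha s^2}{n-1}.
$$

Here we used $\mathbb Ep_i=k_i/(n-1)$ and $\mathbb E[p_ip_{i'}]\le\alpha\sqrt{\mathbb Ep_i\,\mathbb Ep_{i'}}$. Summing over $j$ and using $\alpha s\le2$ gives

$$
\ln\mathbb Ee^{\theta(Z-\mathbb EZ)}\le\kappa s\theta^2\qquad(|\theta|\le\sqrt k). \tag{7}
$$

First take $s=1$ and $\theta=-1$. Then $Z=0$ with probability at least $1/2$, so $\frac12e^{\mathbb EZ}\le e^\kappa$. This proves $\mathbb E[g_x(\nu_i)\mid X_i=x]\le\kappa+1$.

For general $s$, the conditional law of $\nu_i^I$ depends only on $x_i$. Given $X_i$, the expected distance from $\nu_i^I$ to $\nu_i$ is at most $\alpha s\le2$. Hence $\mathbb EZ\le(\kappa+3)s$. Taking $\theta=\sqrt t$ in (7) yields

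$$
\mathbb P\big(Z\ge(2\kappa+7)s\sqrt t\big)\le e^{-4st}.
$$

Restoring the edges inside $I$ adds at most $2e_H(I)/\sqrt k$ to $Z$. By (6), this is less than $12s\sqrt t$ except with probability $e^{-4st}$. ∎

**Lemma A.3.** *Let $s\le s_*$ and $k\ge C\tau_s$. Define the margin at level $t=\tau_s$, with any deterministic radii. With probability at least $1-\rho/10$, fewer than $s$ nodes satisfy $h_{X_i}(\nu_i)\le46\tau_s$.*

*Proof.* By Lemma A.1, Lemma A.2 applies to

$$
g_x(\nu)=\big(2K\sqrt t-h_x(\nu)/\sqrt{k(x)}\big)_+ .
$$

A node with margin at most $46t\le K\sqrt{k(X_i)t}$ has $g_{X_i}(\nu_i)\ge K\sqrt t$. Take a union bound over sets of $s$ such nodes, using (5). ∎

### A.3. A core avoiding any small set

From now on $u_l$ and $v_l$ are those of the theorem. Let $h^*$ be the margin at level $\tau_*$ with radii $(v_l,v_l)$. Put $r=\lceil22\tau_*\rceil$, so that $2r\le46\tau_*$.

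**Lemma A.4.** *With probability at least $1-\rho/4$, every set $I$ of $s$ nodes admits a set $V_I$, disjoint from $I$, such that:*

*(a) each $j\in V_I$ has $h^*_{X_j}(\nu_j)>0$ and has fewer than $2r$ neighbors outside $V_I$;*

*(b) some $i\in I$ has fewer than $28\tau_s$ neighbors outside $V_I$.*

*Proof.* The *closure* of a set in a graph is obtained by repeatedly adding any vertex that has at least $r$ neighbors in the current set.

*Step 1: closures are small.* Let $\mathcal B=\{j:h^*_{X_j}(\nu_j)\le2r\}$. By Lemma A.3, $|\mathcal B|<s_*$ except with probability $\rho/10$.

By an exponential Markov inequality, the probability that some $3s_*$ nodes span at least $rs_*$ edges of $H$ is at most

$$
\binom n{3s_*}\exp\Big(\tfrac92(e-1)\alpha s_*^2-rs_*\Big)\le\exp\Big(s_*\big(3\ln\tfrac{en}{s_*}+16-22\tau_*\big)\Big)\le\frac\rho{20}.
$$

Outside these two events, the closure in $H$ of $\mathcal B\cup I$ has fewer than $3s_*$ nodes, for every $I$ of size $s$. Otherwise, stop the process at size $3s_*$. At least $s_*$ vertices have then been added, each bringing at least $r$ edges, which is excluded.

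*Step 2: construction.* Fix $I$. For $j\notin I$, let $n_j$ be the number of $H$-neighbors of $j$ in $I$. Define

$$
\mathcal B_I=\{j\notin I:h^*_{X_j}(\nu_j^I)\le r\},\qquad J_I=\{j\notin I:n_j\ge r\}.
$$

For $J$ disjoint from $I$, let $S(J)$ be the closure of $\mathcal B_I\cup J$ in the graph $H-I$. Put $S_I=S(J_I)$, and let $V_I$ be the complement of $I\cup S_I$.

A node $j\in V_I$ has fewer than $r$ neighbors in $I$ and fewer than $r$ in $S_I$. Its margin is at least $h^*_{X_j}(\nu_j^I)-n_j>0$. This proves (a).

The Lipschitz property of $h^*$ also gives $\mathcal B_I\setminus J_I\subset\mathcal B$, and $J_I$ lies in the closure of $I$ in $H$. So $S_I$ is contained in the closure of $\mathcal B\cup I$ in $H$. On the event of Step 1, we have $|S_I|<3s_*$ for all $I$.

*Step 3: few edges join $I$ to $S_I$.* Condition on all latent variables and on the $U_{jj'}$ with $j,j'\notin I$. This fixes the map $J\mapsto S(J)$, while the $n_j$ remain independent $\mathrm{Bin}(s,\alpha)$ variables. They satisfy $\mathbb Ee^{n_j}\le e^{(e-1)\alpha s}$ and

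$$
\eta:=\mathbb E[e^{n_j};\,n_j\ge r]\le e^{-r}\,\mathbb E[n_je^{2n_j}]\le\alpha s\,e^{15-r}\le s/n .
$$

The last inequality holds because $r\ge\ln N+15$. Summing over the possible values $J$ of $J_I$, we obtain

$$
\mathbb E\Big[e^{\sum_{j\in S_I}n_j};\ |S_I|\le3s_*\Big]\le\sum_J\eta^{|J|}\,e^{3(e-1)\alpha ss_*}\le(1+\eta)^n\,e^{11s}\le e^{12s}.
$$

Hence the event that $|S_I|\le3s_*$ and $\sum_{j\in S_I}n_j\ge16s\tau_s$ has probability at most $e^{-4s\tau_s}$. By (5), it occurs for no $I$, except with probability $\rho/20$. By (5) and (6), all $I$ also satisfy $e_H(I)<6s\tau_s$, except with probability $\rho/20$.

On all these events, the nodes of $I$ have in total fewer than $16s\tau_s+12s\tau_s$ neighbors outside $V_I$, counted with multiplicity. Averaging gives (b). The failure probabilities add up to $\rho/4$. ∎

### A.4. Propagation through the layers

Consider a node $i$ whose neighborhood is not harmful at level $t$ for some radii $(u'_l,v_l)$. Almost surely its degree $m$ belongs to $M$. Suppose that $\mathrm{err}_i^{(l-1)}\le u'_{l-1}$, and that at most $b$ of its neighbors have error greater than $v_{l-1}$ at layer $l-1$.

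Replace the features of those neighbors by their limit values. This moves $F^{(l)}$ by at most $\min(b,m)D_m\le\sigma\sqrt b$. The resulting arguments are admissible in the definition of $R_l$. Therefore

$$
\mathrm{err}_i^{(l)}\le\omega_l(u'_{l-1},v_{l-1})+4K\sigma\sqrt t+\sigma\sqrt b. \tag{8}
$$

Work on the event of Lemma A.4, intersected with that of Lemma A.3 at level $\tau_s$ with radii $(u_l,v_l)$. This intersection has probability at least $1-\rho$.

Suppose that $2s-1$ nodes violate the conclusion of the theorem. At most $s-1$ of them have a harmful neighborhood at level $\tau_s$. Choose a set $I$ of $s$ others.

By (a), inequality (8) applies throughout $V_I$ with $u'_l=v_l$, $t=\tau_*$ and $b=46\tau_*$. Since $C\ge4K+7$, induction on $l$ gives $\mathrm{err}_j^{(l)}\le v_l$ for all $j\in V_I$ and all $l$.

Now let $i\in I$ be the node given by (b). Inequality (8) applies to it with $u'_l=u_l$, $t=\tau_s$ and $b=28\tau_s$. A second induction gives $\mathrm{err}_i^{(l)}\le u_l$ for all $l$. This contradicts the choice of $I$ and proves Theorem 4.1. ∎

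## APPENDIX B. PROOF OF THEOREM 4.2

Throughout, $k=(n-1)\alpha$ is large in terms of $\varepsilon$.

**The network.** Take $E_l=\mathbb R$ and use in every layer

$$
F\big(z,\{\!\{(z_j,w_j)\}\!\}_{j\le m}\big)=\mu z+\Pi_m(z_1,\dots,z_m)+\frac{D_m}4\sum_j(2w_j-1),
$$

$$
\Pi_m(z_1,\dots,z_m)=\inf_{y\ge0}\Big(\lambda y+\frac{D_m}2\,\#\{j:z_j>y\}\Big).
$$

On the empty multiset, set $F=\mu z$. The function $\Pi_m$ is a one-sided version of the Prokhorov distance to the point mass at $0$.

Replacing one pair moves each of the last two terms of $F$ by at most $D_m/2$. Shifting $y$ shows that $\Pi_m$ is $\lambda$-Lipschitz. Also $\Pi_m\ge0$ and $\Pi_m(0)=0$. With zero input, it follows that $f^{(l)}=0$ and $a_m=0$.

If at least $m_0$ of the $z_j$ are at least $b\ge0$, then separating the cases $y<b$ and $y\ge b$ gives

$$
\Pi_m\ge\min(\lambda b,\ D_mm_0/2). \tag{9}
$$

At node $i$, the sum in the last term of $F$ equals $\xi_i=\sum_{j\sim i}X_iX_j$. Define

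$$
T_t=\{i:\ k\le\deg i\le2k,\ \ \xi_i\ge\sqrt{kt}\}.
$$

**The size of $T_t$.** Condition on latent variables with $|\sum_jX_j|\le10\sqrt n$, an event of probability at least $0.99$. Let $C_1=192^2$. We claim that

$$
\mathbb P\big(|T_t|<ne^{-C_1t}\big)\le4e^{C_1t}/n\qquad(1\le t\le k/C_1). \tag{10}
$$

The numbers of neighbors of $i$ with the same sign and with the opposite sign are independent binomial variables. Their means satisfy $k_++k_-=k$ and $|k_+-k_-|\le11\alpha\sqrt n\le11\sqrt k$. In particular $k_+\ge k/3$.

Let $\mathbb Q$ be the law obtained by multiplying the probability of each same-sign edge at $i$ by $1+\zeta$, where $\zeta=16\sqrt{kt}/k_+\le1/4$. Under $\mathbb Q$, the variable $\xi_i$ has mean at least $5\sqrt{kt}$, and the degree has mean $k+16\sqrt{kt}\le13k/12$. Both variances are at most $2k$. Chebyshev's inequality, with deviation $4\sqrt k$, gives $\mathbb Q(i\in T_t)\ge3/4$.

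Since $\alpha\le1/2$, we have $\mathbb E(d\mathbb Q/d\mathbb P)^2\le e^{2\zeta^2k_+}\le e^{1536t}$. By Cauchy–Schwarz,

$$
\mathbb P(i\in T_t)\ge\tfrac9{16}e^{-1536t}\ge2e^{-C_1t}.
$$

The indicator of $i\in T_t$ depends only on the edges at $i$. A nonempty set of edges is contained in at most two such stars. The orthogonal Hoeffding decomposition therefore gives
$$\operatorname{Var}|T_t|\le2\sum_i\operatorname{Var}\mathbf 1_{i\in T_t}\le2\,\mathbb E|T_t|.$$
Chebyshev's inequality proves (10).

Apply (10) at $t=1$, at $t_1=\ln(n/s)/(2C_1)$ and at $t_2=\varepsilon\ln k/(4C_1)$. These levels are admissible because $\ln(k/2)\le\ln(n/s)\le k$. Except with probability $0.01$,

$$
|T_1|\ge e^{-C_1}n,\qquad |T_{t_1}|\ge\sqrt{ns}\ge2s,\qquad |T_{t_2}|\ge nk^{-\varepsilon/4}.
$$

**A self-sustaining subset.** Let $e(U,U')$ count the adjacent ordered pairs in $U\times U'$. It is a sum of independent nonnegative variables whose second moments total at most $2nN$. It therefore falls below its mean by $3n\sqrt N$ with probability at most $e^{-9n/4}$. Its mean is at least $\alpha|U||U'|-N$, and $N\le2k$. A union bound over the $4^n$ pairs of sets shows that, except with probability $e^{-n/2}$,

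$$
e(U,U')\ge\alpha|U||U'|-6n\sqrt k\qquad\text{for all }U,U'. \tag{11}
$$

Put $m_0=k^{1-\varepsilon/2}/16$. By (11), $e(T_{t_2},T_{t_2})\ge8nm_0$. Repeatedly delete from $T_{t_2}$ any node with fewer than $m_0$ remaining neighbors. Each deletion lowers the count by less than $2m_0$. The surviving set $T'$ thus has $e(T',T')\ge6nm_0$, and each of its nodes has at least $m_0$ neighbors in $T'$. Degrees in $T'$ are at most $2k$, so

$$
|T'|\ge3nm_0/k\ge2s_* .
$$

Let $U$ be the set of nodes with fewer than $m_0$ neighbors in $T'$. By (11), $m_0|U|\ge3m_0|U|-6n\sqrt k$. Hence $|U|\le48nk^{-1/4}$.

**Conclusion.** Put $b=D\sqrt{kt_2}/4$. The assumption $A_L\le k^{1/2-\varepsilon}$ gives $\lambda A_{l-1}b\le A_Lb\le Dm_0/2$ for all $l\le L$. By (9) and induction on $l$, every $i\in T'$ satisfies

$$
z_i^{(l)}\ge\mu A_{l-1}b+\lambda A_{l-1}b+b=A_lb .
$$

Since $\Pi_m\ge0$, every $i\in T_{t_1}$ satisfies $z_i^{(L)}\ge B_LD\sqrt{kt_1}/4$. Both sets have at least $2s$ nodes, and the larger of the two bounds is at least half their sum. This proves (i).

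For $i\in T_1\setminus U$, inequality (9) gives $z_i^{(l)}\ge\mu z_i^{(l-1)}+\lambda A_{l-1}b$. Therefore $z_i^{(L)}\ge(A_L-B_L)b$. There are at least $e^{-C_1}n/2$ such nodes, which proves (ii). The excluded events have total probability less than $0.1$. ∎

## REFERENCES

[1] M. Cordonnier, N. Keriven, N. Tremblay and S. Vaiter, "Convergence of Message Passing Graph Neural Networks with Generic Aggregation on Random Graphs," Graph Signal Processing Workshop, 2023, hal-04106511.

[2] M. Cordonnier, N. Keriven, N. Tremblay and S. Vaiter, "Convergence of Message-Passing Graph Neural Networks with Generic Aggregation on Large Random Graphs," *Journal of Machine Learning Research* 25, 2024.

[3] N. Keriven, A. Bietti and S. Vaiter, "Convergence and Stability of Graph Convolutional Networks on Large Random Graphs," *NeurIPS*, 2020.

[4] S. Maskey, R. Levie, Y. Lee and G. Kutyniok, "Generalization Analysis of Message Passing Neural Networks on Large Random Graphs," *NeurIPS*, 2022.

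[5] S. Maskey, G. Kutyniok and R. Levie, "Generalization Bounds for Message Passing Networks on Mixture of Graphons," arXiv:2404.03473, 2024.

[6] M. Yan, Z. Wang and S. Tang, "Zero-Shot Size Transfer for Neural ODEs on Sparse Random Graphs: Graphon Limits and Adjoint Convergence," arXiv:2606.26662, 2026.

[7] S. Adam-Day, M. Benedikt, İ. İ. Ceylan and B. Finkelshtein, "Almost Surely Asymptotically Constant Graph Neural Networks," *NeurIPS*, 2024.

[8] N. Keriven and Y. Viegas, "A Theory of Inductive Node-Level Generalization from a Single Large Graph," arXiv:2611.30937, 2026.

[9] R. I. Oliveira and G. H. Reis, "Interacting Diffusions on Random Graphs with Diverging Average Degrees: Hydrodynamics and Large Deviations," *Journal of Statistical Physics* 176, 2019.

[10] C. McDiarmid, "On the Method of Bounded Differences," *Surveys in Combinatorics*, 1989.

[11] T. Łuczak, "A Note on the Sharp Concentration of the Chromatic Number of Random Graphs," *Combinatorica* 11, 1991.

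[12] N. Alon and N. Kahale, "A Spectral Technique for Coloring Random 3-Colorable Graphs," *SIAM Journal on Computing* 26, 1997.
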